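\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\Pp}{\mathcal{P}_p(\mathbb{R}^d)}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\RP}{\mathrm{RPSW}}
\newcommand{\IW}{\mathrm{IWRPSW}}
\newcommand{\EB}{\mathrm{EBSW}}

\title{Sharp Triangle Inequalities for Random-Path Sliced Wasserstein}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-path sliced Wasserstein (RPSW) and its importance weighted version (IWRPSW) draw their projecting directions from the two measures being compared. Nguyen, Zhang, Le and Ho proved that both are semi-metrics and left the triangle inequality open. We show that it fails unless the distance coincides with the conventional sliced Wasserstein distance, and we find the optimal inequality that replaces it. For RPSW of order $p$, in every dimension $d\ge2$, the triangle inequality holds up to a factor of exactly $R^{1/p}$. Here $R=\cosh\kappa$ for von Mises--Fisher perturbations and $R=2^{|\kappa-1|}$ for Power Spherical perturbations. For IWRPSW with $L$ directions and exponential weights, we determine the optimal factor for all $p$ and $L$. At $p=1$ it is $R(1+\sqrt L)/2$. We also show that energy-based sliced Wasserstein with exponential energy satisfies the triangle inequality with no finite factor. Finally, we prove a two-sided sample complexity bound for RPSW that depends on neither $d$ nor $\kappa$.
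\end{abstract}

\section{Introduction}
\label{sec:intro}

The sliced Wasserstein (SW) distance~\cite{bonneel} compares two probability measures by averaging the transport costs between their one-dimensional projections. It is computed by sorting, and it is a metric~\cite{bonnotte}. Much of its theory rests on the triangle inequality. For example, this inequality guarantees that replacing a measure by a nearby one has little effect on its distance to a third.

The metric property depends on how directions are selected. Any fixed slicing distribution gives the triangle inequality~\cite{ohana}, and so does a supremum over a fixed family, as in max sliced~\cite{deshpande} and distributional sliced Wasserstein~\cite{dsw}. Optimization-free variants instead build the slicing distribution from the two inputs. Energy-based sliced Wasserstein (EBSW)~\cite{ebsw} weights each direction by a function of its projected distance. RPSW and IWRPSW~\cite{rpsw} perturb the direction joining a random point of one measure to a random point of the other. In these variants, the three sides of a triangle are measured with three different slicing distributions.

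The main theorem of Nguyen, Zhang, Le and Ho~\cite[Theorem~1]{rpsw} states that RPSW and IWRPSW are non-negative, symmetric, and zero only on equal measures. It also gives a ``quasi''-triangle inequality for RPSW, in which all three sides use the slicing distribution of one pair. The terms on its right-hand side are therefore not RPSW distances, and no counterpart is given for IWRPSW. The authors leave the triangle inequality open, and name it as the obstacle to a two-sided sample complexity bound. The corresponding theorem for EBSW~\cite[Theorem~1]{ebsw} also gives only a semi-metric. We know of no later work that decides either question.

We answer both, and we compute optimal constants for inequalities among the random-path distances themselves.

\textbf{Contribution.} The paper has three main results.

1. We find the smallest $K$ such that $D(\mu_0,\mu_2)\le K[D(\mu_0,\mu_1)+D(\mu_1,\mu_2)]$ for all measures, when $D$ is RPSW or IWRPSW with exponential weights (Theorem~\ref{thm:main}). The formulas are exact for every dimension $d\ge2$, order $p\ge1$, concentration $\kappa$ and number of directions $L$.

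2. For every continuous nondecreasing energy function, we show that IWRPSW and EBSW are metrics only when they equal SW. We also compute the least distortion with which any metric approximates IWRPSW, and show that SW attains it (Theorem~\ref{thm:general}).

3. We prove a two-sided $n^{-1/2}$ bound for $\RP_p^p$, uniformly in $d$ and $\kappa$ (Proposition~\ref{prop:sample}).

\textbf{Organization.} Section~\ref{sec:prelim} recalls the distances. Section~\ref{sec:main} presents the construction behind our lower bounds and then the main theorems, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:related} discusses related work and the origin of our tools.

\textbf{Notations.} Throughout, $d\ge2$ and $1\le p<\infty$. We write $\sigma$ for the uniform probability measure on $\Sd$, and densities on $\Sd$ are relative to $\sigma$. The set $\Pp$ of probability measures with finite $p$-th moment carries the topology of the Wasserstein distance $W_p$. The law of $\theta^\top X$ for $X\sim\mu$ is $\theta\sharp\mu$, and $x_+=\max\{x,0\}$. Inequalities between vectors are coordinatewise.

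\section{Preliminaries}
\label{sec:prelim}

\textbf{Sliced Wasserstein.} On the line, $W_p$ is the $L^p(0,1)$ distance between quantile functions. For $\mu,\nu\in\Pp$,
\[
\SW_p^p(\mu,\nu)=\int a_{\mu,\nu}\,d\sigma,\qquad a_{\mu,\nu}(\theta)=W_p^p(\theta\sharp\mu,\theta\sharp\nu).
\]
The function $a_{\mu,\nu}$ is even, continuous, and at most $W_p^p(\mu,\nu)$.

\textbf{Energy-based sliced Wasserstein.} An \emph{energy function} is here a continuous nondecreasing map $f:[0,\infty)\to(0,\infty)$. The standard choice is $f(x)=e^x$. Following~\cite{ebsw},
\[
\EB_p^p(\mu,\nu)=\frac{\int a_{\mu,\nu}f(a_{\mu,\nu})\,d\sigma}{\int f(a_{\mu,\nu})\,d\sigma}.
\]

\textbf{Random-path slicing distribution.} A random-path direction~\cite{rpsw} is drawn from a density $h_\kappa(\theta^\top U)$, where $U=(X-Y)/\|X-Y\|$ and $X\sim\mu$, $Y\sim\nu$ are independent. When $X=Y$, we let $U$ be a fixed unit vector. Since $a_{\mu,\nu}$ is even, only the even part $h(t)=(h_\kappa(t)+h_\kappa(-t))/2$ matters. We assume that $h$ is continuous and positive on $[-1,1]$, and put
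\[
m=\min h,\qquad M=\max h,\qquad R=M/m.
\]
The two families used in~\cite{rpsw} satisfy this assumption:
\begin{align*}
&\text{von Mises--Fisher (vMF):}&h(t)&\propto\cosh(\kappa t),&R&=\cosh\kappa,\\
&\text{Power Spherical (PS):}&h(t)&\propto(1+t)^\kappa+(1-t)^\kappa,&R&=2^{|\kappa-1|}.
\end{align*}
We have $m\le1\le M$, and the even part of the slicing density satisfies
\begin{equation}
\label{eq:w}
w_{\mu,\nu}(\theta)=\E[h(\theta^\top U)]\in[m,M].
\end{equation}

\textbf{Random-path sliced Wasserstein.} For an energy function $f$, an integer $L\ge1$ and $a\in[0,\infty)^L$, let
\[
\Phi(a)=\frac{\sum_{i=1}^La_if(a_i)}{\sum_{i=1}^Lf(a_i)},\qquad
\ell(x)=\frac{f(x)}{f(x)+(L-1)f(0)}.
\]
Thus $\Phi(x,0,\dots,0)=x\ell(x)$. The function $\ell$ is nondecreasing, from $\ell(0)=1/L$ to a limit $\ell(\infty)\le1$. The distances of~\cite{rpsw} are
\[
\RP_p^p(\mu,\nu)=\int a_{\mu,\nu}w_{\mu,\nu}\,d\sigma,\qquad
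\IW_p^p(\mu,\nu)=\E\,\Phi\big(a_{\mu,\nu}(\theta_1),\dots,a_{\mu,\nu}(\theta_L)\big),
\]
where the $\theta_i$ are i.i.d.\ with density $w_{\mu,\nu}$. In particular, RPSW is IWRPSW with $L=1$.

\textbf{Triangle constants.} For a semi-metric $D$ and $k\ge2$, let $K_k(D)\in[1,\infty]$ be the least $K$ such that
\begin{equation}
\label{eq:chain}
D(\mu_0,\mu_k)\le K\sum_{j=1}^kD(\mu_{j-1},\mu_j)\qquad\text{for all }\mu_0,\dots,\mu_k\in\Pp.
\end{equation}
Set $K_\infty(D)=\sup_kK_k(D)$. Then $D$ is a metric exactly when $K_2(D)=1$.

\section{Metric Structure of Random-Path Sliced Wasserstein}
\label{sec:main}

Section~\ref{sec:construct} derives lower bounds on the triangle constants. Section~\ref{sec:sharp} matches them with upper bounds.

\subsection{Prescribing Projected Distances and Slicing Distributions}
\label{sec:construct}

The slicing distribution is determined by the bulk of the mass, at however small a scale. The projected distances can be determined by a small mass placed far away. Four atoms suffice to exploit this difference.

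\begin{example}
Let $e_1,e_2$ be orthonormal, and take
\[
\mu=(1-\eta)\delta_0+\eta\delta_{\eta^{-1/p}e_1},\qquad\nu_1=\delta_{\eta e_1},\qquad\nu_2=\delta_{\eta e_2}.
\]
As $\eta\to0$, we have $\RP_p(\nu_1,\nu_2)\to0$ and $\RP_p^p(\mu,\nu_j)\to\int|\theta^\top e_1|^ph(\theta^\top e_j)\,d\sigma$. By symmetry, the last two limits differ by
\[
\frac12\int\big(|\theta^\top e_1|^p-|\theta^\top e_2|^p\big)\big(h(\theta^\top e_1)-h(\theta^\top e_2)\big)\,d\sigma .
\]
This is nonzero if $h$ is strictly monotone on $[0,1]$. Hence the triangle inequality fails for vMF with any $\kappa>0$, and for PS with any positive $\kappa\ne1$.
\end{example}

To obtain optimal constants, we need to control the projected distances in all directions at once.

\begin{proposition}
\label{prop:realize}
Let $\zeta\ge0$ be a smooth even function on $\Sd$, and let $u,v\in\Sd$, $k\ge2$ and $\varepsilon>0$. There are nonempty open sets $\mathcal O_0,\dots,\mathcal O_k\subset\Pp$ such that, for all $\mu_j\in\mathcal O_j$ and $\theta\in\Sd$,
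\begin{align*}
\big|W_p(\theta\sharp\mu_i,\theta\sharp\mu_j)-|i-j|\zeta(\theta)\big|&\le\varepsilon\qquad(0\le i,j\le k),\\
|w_{\mu_0,\mu_k}(\theta)-h(\theta^\top u)|&\le\varepsilon,\\
|w_{\mu_{j-1},\mu_j}(\theta)-h(\theta^\top v)|&\le\varepsilon\qquad(1\le j\le k).
\end{align*}
\end{proposition}

Appendix~\ref{app:realize} gives the construction. Concentrating $\zeta$ near one pair of antipodal directions yields the following bound, proved in Appendix~\ref{app:lower}.

\begin{proposition}
\label{prop:lower}
For every energy function $f$, $L\ge1$ and $k\ge2$,
\[
K_k(\IW_p)^p\ge R\,\sup_{x>0}\frac{\ell(k^px)}{\ell(x)},\qquad
K_k(\EB_p)^p\ge\sup_{x>0}\frac{f(k^px)}{f(x)}.
\]
Both bounds remain true if \eqref{eq:chain} is required only on a dense subset of $\Pp$.
\end{proposition}

\subsection{Sharp Triangle Inequalities}
\label{sec:sharp}

\textit{\textbf{Topological Properties.}} Our main theorem gives the optimal constants.

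\begin{theorem}
\label{thm:main}
Let $d\ge2$, $p\ge1$ and $L\ge1$.

(i) For all $\mu_0,\mu_1,\mu_2\in\Pp$,
\[
\RP_p(\mu_0,\mu_2)\le R^{1/p}\big[\RP_p(\mu_0,\mu_1)+\RP_p(\mu_1,\mu_2)\big],
\]
and no smaller constant is valid. In fact $K_k(\RP_p)=R^{1/p}$ for all $2\le k\le\infty$.

(ii) Let $f(x)=e^x$, $q=2^p$, and
\[
\Lambda_{p,L}=\max_{y\ge1}\frac{y^{q-1}(y+L-1)}{y^q+L-1}.
\]
For all $\mu_0,\mu_1,\mu_2\in\Pp$,
\[
\IW_p(\mu_0,\mu_2)\le(R\Lambda_{p,L})^{1/p}\big[\IW_p(\mu_0,\mu_1)+\IW_p(\mu_1,\mu_2)\big],
\]
and no smaller constant is valid. Moreover,
\begin{equation}
\label{eq:Lambda}
\Lambda_{1,L}=\frac{1+\sqrt L}{2},\qquad
0\le\Lambda_{p,L}-\frac1q\big((q-1)(L-1)\big)^{1-1/q}\le1.
\end{equation}
\end{theorem}

We prove the theorem in Appendix~\ref{app:main}. The inequality in (i) follows quickly from \eqref{eq:w}, so the content of (i) is its optimality. The inequality in (ii) is harder, because $\Phi$ is neither monotone nor convex, and changing the joint law of $L$ directions by a density bound costs $R^L$. We place $\Phi$ between two monotone functions for which the change costs only $R$. We then prove a sharp Minkowski-type inequality between those two functions.

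\begin{remark}
The constants are unchanged on any dense class, such as uniform point clouds or smooth densities. They are also unchanged if $(X,Y)$ follows any other coupling of $\mu$ and $\nu$, an extension suggested in~\cite[Remark~2]{rpsw}, or if the event $X=Y$ is assigned directions differently. Indeed, neither \eqref{eq:w} nor the proof of Proposition~\ref{prop:realize} depends on these choices.
\end{remark}

\begin{remark}
Two experiments in~\cite{rpsw} use PS perturbations with $\kappa$ decreasing from $50$ or $100$ to $1$. Along this schedule, the constant for RPSW falls from $2^{49/p}$ or $2^{99/p}$ to $1$. At $\kappa=1$ the function $h$ is constant, so RPSW is exactly SW.
\end{remark}

For general energy functions, we determine the constant for long chains and decide metricity.

\begin{theorem}
\label{thm:general}
Let $d\ge2$, $p\ge1$, $L\ge1$, and let $f$ be any energy function.

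(i) We have $K_\infty(\IW_p)=(RL\,\ell(\infty))^{1/p}$ and
\begin{equation}
\label{eq:sandwich}
m\,\SW_p^p\le\IW_p^p\le ML\,\ell(\infty)\,\SW_p^p .
\end{equation}
If a metric $D$ satisfies $D\le\IW_p\le CD$, then $C\ge(RL\,\ell(\infty))^{1/p}$. The metric $D=m^{1/p}\SW_p$ attains this value.

(ii) $\IW_p$ is a metric if and only if $R=1$ and either $L=1$ or $f$ is constant. In that case it equals $\SW_p$.

(iii) $\EB_p$ is a metric if and only if $f$ is constant. For $f(x)=e^x$, we have $K_2(\EB_p)=\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. By \eqref{eq:sandwich}, RPSW and IWRPSW have the same convergent sequences and the same Cauchy sequences as SW.

\textit{\textbf{Statistical Properties.}} Theorem~\ref{thm:main} rules out the usual passage from one-sided to two-sided sample complexity through the triangle inequality. A direct argument works instead, and it avoids the factor $R$.

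\begin{proposition}
\label{prop:sample}
Let $\mu$ and $\nu$ be supported in a common set of diameter $\Delta$. Let $\mu_n$ and $\nu_n$ be the empirical measures of two independent i.i.d.\ samples of size $n$ from them. Then
\[
\E\big|\RP_p^p(\mu_n,\nu_n)-\RP_p^p(\mu,\nu)\big|\le\frac{(3p+1)\Delta^p}{\sqrt n}.
\]
\end{proposition}

See Appendix~\ref{app:sample} for the argument, which uses the independence of $X$ and $Y$.

\section{Conclusion}
\label{sec:conclusion}

RPSW, IWRPSW and EBSW are metrics only when they reduce to SW. The random-path distances satisfy relaxed triangle inequalities, and we have found the optimal constants for RPSW and for exponentially weighted IWRPSW. Two questions remain. For other energy functions, Proposition~\ref{prop:lower} and Theorem~\ref{thm:general} bound $K_2(\IW_p)$ on both sides but do not in general determine it. Also, our extremal measures are not confined to a fixed ball. This is immaterial for RPSW, which is homogeneous under dilations, but the constants for IWRPSW and EBSW on a fixed ball may be smaller.

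\begin{thebibliography}{99}
\bibitem{asadi} K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. \emph{ICML}, 2017.
\bibitem{belisle} C. B\'elisle, J.-C. Mass\'e and T. Ransford. When is a probability measure determined by infinitely many projections? \emph{Ann. Probab.} 25:767--786, 1997.
\bibitem{bonneel} N. Bonneel, J. Rabin, G. Peyr\'e and H. Pfister. Sliced and Radon Wasserstein barycenters of measures. \emph{J. Math. Imaging Vision} 51:22--45, 2015.
\bibitem{bonnotte} N. Bonnotte. \emph{Unidimensional and Evolution Methods for Optimal Transportation}. PhD thesis, Universit\'e Paris-Sud, 2013.
\bibitem{deshpande} I. Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. \emph{CVPR}, 2019.
\bibitem{fagin} R. Fagin, R. Kumar and D. Sivakumar. Comparing top $k$ lists. \emph{SIAM J. Discrete Math.} 17:134--160, 2003.
\bibitem{feige} U. Feige. On maximizing welfare when utility functions are subadditive. \emph{SIAM J. Comput.} 39:122--142, 2009.
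\bibitem{follmer} H. F\"ollmer and A. Schied. Convex measures of risk and trading constraints. \emph{Finance Stoch.} 6:429--447, 2002.
\bibitem{helgason} S. Helgason. \emph{Integral Geometry and Radon Transforms}. Springer, 2011.
\bibitem{osw} K. Nguyen. Optimal sliced Wasserstein via slicing measures. arXiv:2612.38371, 2026.
\bibitem{ebsw} K. Nguyen and N. Ho. Energy-based sliced Wasserstein distance. \emph{NeurIPS}, 2023. arXiv:2304.13586.
\bibitem{dsw} K. Nguyen, N. Ho, T. Pham and H. Bui. Distributional sliced-Wasserstein and applications to generative modeling. \emph{ICLR}, 2021.
\bibitem{rpsw} K. Nguyen, S. Zhang, T. Le and N. Ho. Sliced Wasserstein with random-path projecting directions. \emph{ICML}, PMLR 235:37879--37899, 2024. arXiv:2401.15889.
\bibitem{nietert} S. Nietert, R. Sadhu, Z. Goldfeld and K. Kato. Statistical, robustness, and computational guarantees for sliced Wasserstein distances. \emph{NeurIPS}, 2022. arXiv:2210.09160.
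\bibitem{ohana} R. Ohana, K. Nadjahi, A. Rakotomamonjy and L. Ralaivola. Shedding a PAC-Bayesian light on adaptive sliced-Wasserstein distances. \emph{ICML}, 2023. arXiv:2206.03230.
\bibitem{park} S. Park and D. Slep\v{c}ev. Geometry and analytic properties of the sliced Wasserstein space. arXiv:2311.05134, 2023.
\bibitem{tanguy} E. Tanguy, L. Chapel and J. Delon. Sliced transport plans. arXiv:2508.01243, 2025.
\bibitem{uribe} J. Uribe Casta\~neda and M. Petrache. Projected and reflected sliced Wasserstein kernels for persistence diagrams. arXiv:2611.06619, 2026.
\end{thebibliography}

\appendix
\begin{center}
{\Large\bf Supplement to ``Sharp Triangle Inequalities for Random-Path Sliced Wasserstein''}
\end{center}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:realize}}
\label{app:realize}

\textbf{Projected distances.} Fix a nonzero real even function $\chi\in C_c^\infty(\R)$ that vanishes near $0$. Define $g$ on $\R$ and $\psi$ on $\R^d$ through their Fourier transforms:
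\[
\widehat g=\chi,\qquad\widehat\psi(\xi)=\zeta(\xi/\|\xi\|)\,\chi(\|\xi\|).
\]
Both are real even Schwartz functions with integral zero. Hence $\bar g(r)=\int_{-\infty}^rg$ is a nonzero Schwartz function. Since $\zeta$ and $\chi$ are even, $\widehat\psi(r\theta)=\zeta(\theta)\chi(r)$ for every real $r$. The projection of $\psi(x)\,dx$ along $\theta$ therefore has density $\zeta(\theta)g$.

Let $\rho(x)\propto(1+\|x\|^2)^{-(d+p+1)/2}$ be a probability density. It has a finite $p$-th moment, and all its projections have the same density $\rho_1(r)\propto(1+r^2)^{-(p+2)/2}$. The ratios $\psi/\rho$, $g/\rho_1$ and $\bar g/\rho_1$ are bounded. For small $|s|$, the function $\rho+s\psi$ is thus an even probability density with finite $p$-th moment, and its projection along $\theta$ is $\rho_1+s\zeta(\theta)g$.

For small $|s|$ we have $\rho_1+sg\ge\rho_1/2$. Let $Q_s$ be the quantile function of this density. The implicit function theorem gives
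\[
\partial_sQ_s(z)=-\frac{\bar g}{\rho_1+sg}\big(Q_s(z)\big),
\]
which is bounded uniformly in $s$ and $z$. By dominated convergence, $Q_s=Q_0+sV+o(s)$ in $L^p(0,1)$, where $V=-(\bar g/\rho_1)\circ Q_0$ and $0<\|V\|_p<\infty$. As $\zeta$ is bounded, it follows that
\[
\|Q_{is\zeta(\theta)}-Q_{js\zeta(\theta)}\|_p=s\|V\|_p\,|i-j|\,\zeta(\theta)+o(s)\qquad(s\downarrow0),
\]
uniformly in $\theta$ and $0\le i,j\le k$. Let $\alpha_j$ be the image of $(\rho+js\psi)\,dx$ under dilation by $1/(s\|V\|_p)$. For small $s$, the measures $\alpha_j$ satisfy the first required estimate with error $\varepsilon/2$. They are symmetric about the origin.

\textbf{Adding a heavy atom.} For $0<\eta<1$, let $\beta_j=(1-\eta)\delta_0+\eta\tilde\alpha_j$, where $\tilde\alpha_j$ is $\alpha_j$ dilated by $\eta^{-1/p}$. Let $Q$ be the quantile function of $\theta\sharp\alpha_j$. This law is symmetric, so the quantile function of $\theta\sharp\beta_j$ is
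\[
z\mapsto\begin{cases}
\eta^{-1/p}Q(z/\eta),&z<\eta/2,\\
0,&\eta/2<z<1-\eta/2,\\
\eta^{-1/p}Q(1-(1-z)/\eta),&z>1-\eta/2.
\end{cases}
\]
A change of variables gives $W_p(\theta\sharp\beta_i,\theta\sharp\beta_j)=W_p(\theta\sharp\alpha_i,\theta\sharp\alpha_j)$. Fix $\eta<1/4$ with $4\eta M\le\varepsilon/2$.

\textbf{Slicing distributions.} For $0<\delta<1$, put $b_0=0$, $b_k=\delta^2u$, and $b_j=j\delta v$ for $0<j<k$. The vector $b_k-b_0$ has direction $u$. The vectors $b_j-b_{j-1}$ have direction $v$ for $j<k$, and the direction of $b_k-b_{k-1}$ tends to $-v$ as $\delta\to0$.

The function $h$ is even and uniformly continuous. We can therefore choose $\delta\le\varepsilon/(4k+4)$, and then disjoint open balls $B_j$ centered at $b_j$, with the following property. For all $\theta$, the value $h(\theta^\top(x-y)/\|x-y\|)$ is within $\varepsilon/2$ of $h(\theta^\top u)$ on $B_0\times B_k$, and within $\varepsilon/2$ of $h(\theta^\top v)$ on each $B_{j-1}\times B_j$.

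Let $\beta_j'$ be $\beta_j$ translated by $b_j$, and set
\[
\mathcal O_j=\{\mu:\ W_p(\mu,\beta_j')<\delta,\ \ \mu(B_j)>1-2\eta\}.
\]
This set contains $\beta_j'$ and is open by the portmanteau theorem. Every $\mu_j\in\mathcal O_j$ has $W_p(\mu_j,\beta_j)\le(k+1)\delta\le\varepsilon/4$, which gives the first estimate. Every coupling of $\mu_i$ and $\mu_j$ assigns mass at least $1-4\eta$ to $B_i\times B_j$. The other two estimates therefore hold with error at most $\varepsilon/2+4\eta M\le\varepsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

Fix $\theta_0\in\Sd$. Since $d\ge2$, there are unit vectors $u,v$ with $h(\theta_0^\top u)=M$ and $h(\theta_0^\top v)=m$. For bounded measurable $\zeta\ge0$, define
\[
I_u(\zeta)=\int\Phi\big(\zeta(\theta_1)^p,\dots,\zeta(\theta_L)^p\big)\prod_{i=1}^Lh(\theta_i^\top u)\,d\sigma(\theta_i),
\]
and define $I_v$ likewise. Suppose that IWRPSW satisfies \eqref{eq:chain} on a dense set, with a finite constant $K$. This set meets each $\mathcal O_j$ of Proposition~\ref{prop:realize}. Letting $\varepsilon\to0$ and using the continuity of $\Phi$, we obtain
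\begin{equation}
\label{eq:I}
I_u(k\zeta)\le K^pk^pI_v(\zeta)
\end{equation}
for all smooth even $\zeta\ge0$. By bounded pointwise approximation, \eqref{eq:I} also holds for $\zeta=x^{1/p}\mathbf 1_E$, where $x>0$ and $E=\{\theta:|\theta^\top\theta_0|>1-r\}$.

Let $r\to0$. Two or more of the $L$ directions fall in $E$ with probability $O(\sigma(E)^2)$. If exactly one does, the value of $\Phi$ in $I_v(\zeta)$ is $x\ell(x)$, and if none does it is $0$. Hence
\[
\frac{I_v(\zeta)}{\sigma(E)}\to Lm\,x\ell(x),\qquad\text{and similarly}\qquad\frac{I_u(k\zeta)}{\sigma(E)}\to LM\,k^px\,\ell(k^px).
\]
Substituting in \eqref{eq:I} gives $K^p\ge R\,\ell(k^px)/\ell(x)$.

For EBSW, the same argument gives \eqref{eq:I} with $I_u$ and $I_v$ both replaced by
\[
I(\zeta)=\frac{\int\zeta^pf(\zeta^p)\,d\sigma}{\int f(\zeta^p)\,d\sigma}.
\]
Since $I(x^{1/p}\mathbf 1_E)/\sigma(E)\to xf(x)/f(0)$, we get $K^p\ge f(k^px)/f(x)$. \qed

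\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

(i) By \eqref{eq:w}, $m\,\SW_p^p\le\RP_p^p\le M\,\SW_p^p$. Since $\SW_p$ is a metric, $K_k(\RP_p)\le R^{1/p}$. Proposition~\ref{prop:lower} with $L=1$ gives the reverse inequality.

(ii) The case $L=1$ is (i), so let $L\ge2$. Now $\ell(x)=e^x/(e^x+L-1)$, and the substitution $y=e^x$ shows that
\[
\Lambda:=\Lambda_{p,L}=\sup_{x>0}\ell(qx)/\ell(x).
\]
Proposition~\ref{prop:lower} gives $K_2(\IW_p)^p\ge R\Lambda$. The upper bound takes three lemmas.

\textbf{Monotone bounds for $\Phi$.} Let $\Phi^+(a)=\max_{0\le a'\le a}\Phi(a')$. This function is continuous, nondecreasing, and at least $\Phi$.

For a lower bound, let $H(u)=1+(u-1)e^u$, which satisfies $H\ge H(0)=0$ on $\R$. For $x\ge0$, define
\[
G_\lambda(x)=\begin{cases}1+(x/\lambda-1)e^x,&0<\lambda\le1,\\ H\big((x-\lambda+1)_+\big),&\lambda\ge1.\end{cases}
\]
The formulas agree at $\lambda=1$. Each $G_\lambda$ vanishes at $0$, is nondecreasing and unbounded, and is strictly increasing where it is positive. Moreover,
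\begin{equation}
\label{eq:mono}
\lambda\mapsto\lambda G_\lambda(x)\quad\text{is nonincreasing.}
\end{equation}
Indeed, its derivative is $1-e^x\le0$ for $\lambda<1$. For $\lambda>1$ it is $H(u)-\lambda ue^u\le1-e^u\le0$, where $u=(x-\lambda+1)_+$.

For nonzero $a\in[0,\infty)^L$, the sum $\sum_iG_\lambda(a_i)$ thus decreases continuously in $\lambda$ from $\infty$ to $0$, and strictly while it is positive. Let $\Psi(a)$ be the unique $\lambda$ with
\[
\sum_{i=1}^LG_\lambda(a_i)=L,
\]
and set $\Psi(0)=0$. The function $\Psi$ is nondecreasing and has closed sublevel sets.

We claim that $\Psi\le\Phi$. We have $G_\lambda(x)\le1+c_\lambda(x-\lambda)e^x$, where $c_\lambda=1/\lambda$ for $\lambda\le1$ and $c_\lambda=e^{1-\lambda}$ otherwise. At $\lambda=\Phi(a)>0$, the sum $\sum_i(a_i-\lambda)e^{a_i}$ vanishes. Hence $\sum_iG_\lambda(a_i)\le L$, which proves the claim.

\begin{lemma}[Changing the slicing density]
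\label{lem:change}
Let $w$ be a probability density on $\Sd$ with $m\le w\le M$, and let $a:\Sd\to[0,\infty)$ be bounded and measurable. Put $\mathbf a=(a(\theta_1),\dots,a(\theta_L))$. Write $\E_w$ and $\E_\sigma$ for expectation when the $\theta_i$ are i.i.d.\ with laws $w\sigma$ and $\sigma$. Then
\[
m\,\E_\sigma\Psi(\mathbf a)\le\E_w\Phi(\mathbf a)\le M\,\E_\sigma\Phi^+(\mathbf a).
\]
\end{lemma}

\begin{proof}
Let a random set $S\subset\{1,\dots,L\}$ contain each index independently with probability $\tau$. For $z\in[0,\infty)^L$, let $z_S$ be $z$ with the coordinates outside $S$ set to zero. We first show that
\begin{equation}
\label{eq:thin}
\E\,\Phi(z_S)\ge\tau\Phi(z),\qquad\E\,\Psi(z_S)\ge\tau\Psi(z).
\end{equation}
The first bound follows from $\Phi(z_S)\ge\sum_{i\in S}z_ie^{z_i}/\sum_{i=1}^Le^{z_i}$. For the second, assume $\lambda=\Psi(z)>0$ and put $\pi_S=L^{-1}\sum_{i\in S}G_\lambda(z_i)\in[0,1]$. If $\pi_S>0$, then \eqref{eq:mono} gives
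\[
\sum_{i\in S}G_{\pi_S\lambda}(z_i)\ge\frac1{\pi_S}\sum_{i\in S}G_\lambda(z_i)=L.
\]
Thus $\Psi(z_S)\ge\pi_S\lambda$ in all cases. Since $\E\pi_S=\tau$, this proves \eqref{eq:thin}.

The law $w\sigma$ is a mixture in which $\sigma$ has weight $m$. To sample from it, draw $L$ uniform directions, keep each with probability $m$, and redraw the others from the remaining component. Using $\Phi\ge\Psi$, the monotonicity of $\Psi$, and \eqref{eq:thin} with $\tau=m$, we get
\[
\E_w\Phi(\mathbf a)\ge\E_\sigma\E_S\Psi(\mathbf a_S)\ge m\,\E_\sigma\Psi(\mathbf a).
\]
In the same way, $\sigma$ is a mixture in which $w\sigma$ has weight $1/M$. With $\tau=1/M$, we get $\E_\sigma\Phi^+(\mathbf a)\ge\E_w\E_S\Phi(\mathbf a_S)\ge M^{-1}\E_w\Phi(\mathbf a)$.
\end{proof}

\textbf{Reduction to one coordinate.} For $\lambda>0$, let $T(\lambda)$ be the solution of $G_\lambda(T)=L$, and set $T(0)=0$. Let $\omega>0$ solve $\omega e^{1+\omega}=L-1$. The definition of $G_\lambda$ gives
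\begin{equation}
\label{eq:T}
\lambda=T(\lambda)\,\ell(T(\lambda))\quad(\lambda\le1),\qquad\lambda=T(\lambda)-\omega\quad(\lambda\ge1).
\end{equation}
Define $\varphi(t)=t\,\ell(t^p)^{1/p}$ for $t\ge0$.

\begin{lemma}
\label{lem:reduce}
Let $a,b,c\in[0,\infty)^L$ satisfy $c_i^{1/p}\le a_i^{1/p}+b_i^{1/p}$ for all $i$. With $A=T(\Psi(a))$ and $B=T(\Psi(b))$,
\[
\Phi^+(c)^{1/p}\le\varphi\big(A^{1/p}+B^{1/p}\big).
\]
\end{lemma}

\begin{proof}
We may assume that $a$ and $b$ are not both zero. Put
\[
C=(A^{1/p}+B^{1/p})^p,\qquad\gamma=C\ell(C),\qquad F(x)=1+(x/\gamma-1)e^x.
\]
We must show $\Phi^+(c)\le\gamma$. We have $F(0)=0$, $F(C)=L$ and $F'(x)=(x+1-\gamma)e^x/\gamma$. So $F\le0$ on $[0,(\gamma-1)_+]$, and $F$ is increasing and convex after that interval. Hence $F_+$ is convex and nondecreasing on $[0,\infty)$.

The main step is to show, when $\alpha=\Psi(a)>0$, that
\begin{equation}
\label{eq:shape}
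F_+(Cz)\le G_\alpha(Az)\qquad(0\le z\le1).
\end{equation}

\emph{Case $\alpha\le1$.} By \eqref{eq:T} and $C\ge A$, we have $\gamma\ge\alpha$. Expanding the exponentials,
\[
F(Cz)-G_\alpha(Az)=\sum_{j\ge1}\frac{d_jz^j}{j!},\qquad d_j=C^j\,\frac{j-\gamma}{\gamma}-A^j\,\frac{j-\alpha}{\alpha}.
\]
If $d_j>0$, then $j>\gamma\ge\alpha$. In that case
\[
C\,\frac{j+1-\gamma}{j-\gamma}\ge A\,\frac{j+1-\alpha}{j-\alpha},
\]
so $d_{j+1}>0$ too. If no coefficient is positive, the series is nonpositive. Otherwise, let $j_0$ be the first index with $d_{j_0}>0$. Then $d_jz^j\le d_jz^{j_0}$ for all $j$ and $z\in[0,1]$. The series is therefore at most $z^{j_0}$ times its value at $z=1$, which is $L-L=0$. Since $G_\alpha\ge0$, \eqref{eq:shape} follows.

\emph{Case $\alpha>1$.} For $0<y\le L$, define $x_1(y)$ and $x_2(y)$ by $F(x_1)=G_\alpha(x_2)=y$. Set $E_1=e^{x_1}/\gamma$ and $E_2=e^{x_2-\alpha+1}$. We have $E_2>1$, and $E_1>e^{\gamma-1}/\gamma\ge1$. Since $\gamma-\log\gamma\ge1$,
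\[
E_2(\log E_2-1)=y-1=E_1(\log E_1+\log\gamma-\gamma)\le E_1(\log E_1-1).
\]
The function $E(\log E-1)$ is increasing for $E\ge1$, so $E_1\ge E_2$. Consequently,
\[
F'(x_1)=y-1+E_1\ge y-1+E_2=G_\alpha'(x_2)>0,
\]
that is, $x_1'(y)\le x_2'(y)$. Integrating from $y$ to $L$ gives $C-x_1\le A-x_2$. As $C\ge A$, this implies $x_1/C\ge x_2/A$. If $F(Cz)=y>0$, we conclude that $Az\ge x_2(y)$, so $G_\alpha(Az)\ge y$. If $F(Cz)\le0$, there is nothing to prove. This establishes \eqref{eq:shape}.

Since $G_\alpha\ge0$ and $\sum_iG_\alpha(a_i)=L$, every $a_i$ is at most $A$. Put $z_i=a_i/A\in[0,1]$, with $z_i=0$ if $a=0$. By \eqref{eq:shape}, $\sum_iF_+(Cz_i)\le L$. The same holds for $z_i'=b_i/B$. Let $\tau=(A/C)^{1/p}$. For any $0\le c'\le c$,
\[
c_i'\le C\big(\tau z_i^{1/p}+(1-\tau)(z_i')^{1/p}\big)^p\le\tau Cz_i+(1-\tau)Cz_i'.
\]
The monotonicity and convexity of $F_+$ now give $\sum_iF(c_i')\le L$. This says that $\sum_i(c_i'-\gamma)e^{c_i'}\le0$, or $\Phi(c')\le\gamma$.
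\end{proof}

\textbf{The scalar inequality.} The next lemma shows that equal heights $A=B$ give the worst constant.

\begin{lemma}
\label{lem:scalar}
There is a convex function $N$ on $[0,\infty)$ such that
\[
N\big(T(\lambda)^{1/p}\big)\le\lambda^{1/p}\quad(\lambda\ge0),\qquad\varphi(2t)\le2\Lambda^{1/p}N(t)\quad(t\ge0).
\]
\end{lemma}

\begin{proof}
Write $x=t^p$ and $r(x)=x(1-\ell(x))$. From $\ell'=\ell(1-\ell)$ we get
\[
\varphi'(t)=\ell(x)^{1/p}(1+r(x)),\qquad
\frac{d}{dx}\log\varphi'=\frac{1-\ell(x)}{p(1+r(x))}\,P(x),
\]
where
\[
P(x)=(p+1)(1+r(x))-px=p+1-x\big((p+1)\ell(x)-1\big).
\]
The last expression shows that $P$ changes sign exactly once, from positive to negative. So $\varphi'$ first increases from $L^{-1/p}<1$, and then decreases to its limit $1$. There is thus a unique $t_0$ with $\varphi'(t_0)=1$, and $\varphi'$ is increasing on $[0,t_0]$ and exceeds $1$ afterwards. Define
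\[
N(t)=\int_0^t\min\{\varphi'(s),1\}\,ds.
\]
Then $N$ is convex, $N\le\varphi$, and $N=\varphi$ on $[0,t_0]$.

\emph{First inequality.} For $\lambda\le1$, \eqref{eq:T} gives $\lambda^{1/p}=\varphi(T(\lambda)^{1/p})$, and $N\le\varphi$ suffices. For $\lambda\ge1$, we need $N(t)\le(t^p-\omega)^{1/p}$ for $t\ge(1+\omega)^{1/p}$. This holds at the left endpoint by the case $\lambda=1$. It persists because the right-hand side has derivative at least $1$, while $N'\le1$.

\emph{Second inequality.} For $t\le t_0$ it follows from the definition of $\Lambda$. Since $N'=1$ beyond $t_0$, it remains to prove that
\begin{equation}
\label{eq:slope}
\varphi'(t)\le\Lambda^{1/p}\qquad(t\ge2t_0).
\end{equation}
We use the numerical bound
\begin{equation}
\label{eq:num}
q-1=2^p-1\ge2p^2/e.
\end{equation}
To check it, note that $(e^s-1)/s^2$ has its minimum over $s>0$ at the positive root $s_*$ of $(2-s)e^s=2$. The minimum value is $1/(s_*(2-s_*))$. Since $0.41\,e^{1.59}>2$, we have $1.59<s_*<2$. The minimum therefore exceeds $1/(1.59\cdot0.41)>1.533$, whereas $2/(e\log^22)<1.532$. Taking $s=p\log2$ gives \eqref{eq:num}.

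Let $x_0=t_0^p$ and $y=\ell(x_0)^{-1/p}>1$. The equation $\varphi'(t_0)=1$ reads $1+r(x_0)=y$. By Bernoulli's inequality,
\[
x_0=\frac{y-1}{1-y^{-p}}\ge\frac{y-1}{p(1-1/y)}=\frac yp.
\]
Using $e^s\ge es$ and then \eqref{eq:num},
\[
e^{(q-1)x_0}\ge\Big(\frac{e(q-1)x_0}{p}\Big)^p\ge(2y)^p=\frac{q}{\ell(x_0)}.
\]
It follows that
\[
1-\ell(qx_0)\le(L-1)e^{-qx_0}\le\frac{(L-1)e^{-x_0}\ell(x_0)}{q}=\frac{1-\ell(x_0)}{q}.
\]
Thus $1+r(qx_0)\le1+r(x_0)=y$, which has two consequences. First,
\[
\varphi'(2t_0)\le\ell(qx_0)^{1/p}y=\big(\ell(qx_0)/\ell(x_0)\big)^{1/p}\le\Lambda^{1/p}.
\]
Second, $P(qx_0)\le(p+1)y-qy\le0$, because $2^p\ge p+1$. So $\varphi'$ is nonincreasing on $[2t_0,\infty)$, and \eqref{eq:slope} follows.
\end{proof}

\textbf{The upper bound.} For $a,b,c,A,B$ as in Lemma~\ref{lem:reduce}, the last two lemmas and the convexity of $N$ give
\begin{equation}
\label{eq:mink}
\Phi^+(c)^{1/p}\le2\Lambda^{1/p}N\Big(\frac{A^{1/p}+B^{1/p}}2\Big)\le\Lambda^{1/p}\big(\Psi(a)^{1/p}+\Psi(b)^{1/p}\big).
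\end{equation}
Let $\mathbf a,\mathbf b,\mathbf c$ list the values of $a_{\mu_0,\mu_1}$, $a_{\mu_1,\mu_2}$, $a_{\mu_0,\mu_2}$ at $\theta_1,\dots,\theta_L$. By the triangle inequality for $W_p$, these vectors satisfy the hypothesis of Lemma~\ref{lem:reduce}. We apply Lemma~\ref{lem:change}, then \eqref{eq:mink} with Minkowski's inequality, and then Lemma~\ref{lem:change} again:
\begin{align*}
\IW_p(\mu_0,\mu_2)&\le\big(M\,\E_\sigma\Phi^+(\mathbf c)\big)^{1/p}\\
&\le(M\Lambda)^{1/p}\big[(\E_\sigma\Psi(\mathbf a))^{1/p}+(\E_\sigma\Psi(\mathbf b))^{1/p}\big]\\
&\le(R\Lambda)^{1/p}\big[\IW_p(\mu_0,\mu_1)+\IW_p(\mu_1,\mu_2)\big].
\end{align*}

\textbf{Evaluating the constant.} For $p=1$, the derivative of $y(y+L-1)/(y^2+L-1)$ has the sign of $L-1+2y-y^2$. The maximum is at $y=1+\sqrt L$, where the value is $y/2$. For general $p$, put $s=y^q/(L-1)$. Then
\[
\frac{y^{q-1}(y+L-1)}{y^q+L-1}=\frac{s}{1+s}+(L-1)^{1-1/q}\,\frac{s^{1-1/q}}{1+s}.
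\]
The first term lies in $[0,1]$. The second is largest at $s=q-1$, which corresponds to some $y\ge1$. This proves \eqref{eq:Lambda}. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
\label{app:general}

(i) Since $f$ is nondecreasing,
\[
\frac1L\sum_ia_i\le\Phi(a)\le\sum_ia_i\ell(a_i)\le\ell(\infty)\sum_ia_i.
\]
The first step is Chebyshev's sum inequality, used in the same way in~\cite{ebsw,rpsw}. Taking expectations and using \eqref{eq:w} gives \eqref{eq:sandwich}. If $D$ is a metric and $D\le\IW_p\le CD$, then $K_\infty(\IW_p)\le C$. By \eqref{eq:sandwich}, the metric $m^{1/p}\SW_p$ allows $C^p=RL\,\ell(\infty)$. Conversely, let $k\to\infty$ and then $x\to0$ in Proposition~\ref{prop:lower}. This gives $K_\infty(\IW_p)^p\ge R\,\ell(\infty)/\ell(0)=RL\,\ell(\infty)$.

(ii) If $\IW_p$ is a metric, then $RL\,\ell(\infty)=1$ by (i). Both $R$ and $L\ell(\infty)$ are at least $1$, so both equal $1$. The second equality means that $L=1$ or $f$ is constant. Conversely, these conditions give $m=M=L\ell(\infty)=1$, and \eqref{eq:sandwich} becomes $\IW_p=\SW_p$.

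(iii) If $\EB_p$ is a metric, Proposition~\ref{prop:lower} gives $f(2^px)=f(x)$ for all $x>0$. By continuity at $0$, $f$ is constant. For constant $f$, we have $\EB_p=\SW_p$. For $f(x)=e^x$, the ratio $f(2^px)/f(x)$ is unbounded. \qed

\subsection{Proof of Proposition~\ref{prop:sample}}
\label{app:sample}

Call the samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$. Write $a,w$ for $a_{\mu,\nu},w_{\mu,\nu}$, and $a_n,w_n$ for their empirical versions. The error is
\[
\int a\,(w_n-w)\,d\sigma+\int(a_n-a)\,w_n\,d\sigma .
\]
The first term has mean zero, and changing one of the $2n$ sample points changes it by at most $\Delta^p/n$. By the Efron--Stein inequality, its variance is at most $\Delta^{2p}/n$. Its expected absolute value is thus at most $\Delta^p/\sqrt n$.

By exchangeability, the expected absolute value of the second term is at most $\E|a_n(\theta)-a(\theta)|$, where $\theta$ is a random-path direction generated from $(X_1,Y_1)$. The quantile formula gives
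\[
|a_n(\theta)-a(\theta)|\le p\Delta^{p-1}\big[W_1(\theta\sharp\mu_n,\theta\sharp\mu)+W_1(\theta\sharp\nu_n,\theta\sharp\nu)\big].
\]
Keep $\theta$ fixed, and replace $X_1$ in $\mu_n$ by an independent copy. This changes the first distance by at most $\Delta/n$, and makes the sample independent of $\theta$. On the line, $W_1$ is the $L^1$ distance between distribution functions. At each point the empirical distribution function has standard deviation at most $1/(2\sqrt n)$. Therefore
\[
\E\,W_1(\theta\sharp\mu_n,\theta\sharp\mu)\le\frac\Delta n+\frac{\Delta}{2\sqrt n},
\]
and the same holds for $\nu$. The second term contributes at most $3p\Delta^p/\sqrt n$. \qed

\section{Related Works}
\label{app:related}

\textbf{Metricity of sliced distances.} The closest results are the semi-metric theorems of~\cite{rpsw,ebsw}. The recent optimal sliced Wasserstein distance~\cite{osw} is a supremum over a fixed family of slicing measures, and is a metric. Counterexamples to the triangle inequality are known for other sliced constructions, including a discrepancy built from lifted one-dimensional plans~\cite{tanguy} and sliced distances between persistence diagrams~\cite{uribe}. The link between relaxed inequalities for chains and approximation by a metric appears in Fagin, Kumar and Sivakumar~\cite{fagin}.

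\textbf{Prescribing projections.} Prescribing a Fourier transform along rays is a classical device for the Radon transform~\cite{helgason} and for studying the limits of the Cram\'er--Wold theorem~\cite{belisle}. Park and Slep\v{c}ev~\cite{park} compare SW near regular measures with a negative Sobolev norm, and our quantile expansion is an elementary linearization of the same kind. Proposition~\ref{prop:realize} combines these ideas with a heavy atom, which controls the slicing distributions while leaving the projected distances intact.

\textbf{Exponentially weighted averages.} For $f(x)=e^x$, the function $\Phi$ is the Boltzmann softmax operator, whose irregular behavior is known in reinforcement learning~\cite{asadi}. The implicit definition of $\Psi$ is modeled on shortfall risk measures~\cite{follmer}. Inequality \eqref{eq:thin} is the sampling property of fractionally subadditive functions~\cite{feige}, verified here for $\Phi$ and $\Psi$. We have not seen the sharp inequality \eqref{eq:mink} elsewhere.

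\textbf{Sample complexity.} Parametric two-sample rates for SW, and the reduction from $W_p^p$ to $W_1$ on bounded sets, are standard; see~\cite{nietert}. Proposition~\ref{prop:sample} additionally handles a slicing distribution built from the same samples.

\end{document}
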